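# NONLINEAR ROBBINS–MONRO PROCEDURES ATTAIN ALL STABLE POLYNOMIAL RATES FOR ANY KNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

The root of a regression function on $\mathbb R^d$ is to be found from responses whose i.i.d. errors have a known but arbitrary distribution. The function satisfies a sector condition and the root lies in a known ball. Call a procedure stable if its accuracy survives perturbations of the responses that are small, in root mean square, compared with that accuracy. We show that every polynomial rate attained in probability by stable procedures is attained by recursions $x_{i+1}=x_i-\psi_i(y_i)$, with the $\psi_i$ fixed in advance for a given sample size and confidence level. These rates are characterized by a Hellinger modulus and, for $d=1$, by a smoothed Fisher information. Under a condition of Le Cam's type, which allows jumps and power singularities of the density, the recursions are rate optimal among all procedures. An example shows that stability cannot be dropped in general.

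*AMS subject classifications.* Primary 62L20; secondary 62C20, 62L05.

*Key words and phrases.* Stochastic approximation, Robbins–Monro procedure, nonregular errors, Hellinger distance, information bound.

## 1. Introduction.

Suppose that a response

$$y_n=M(x_n)+\varepsilon_n \tag{1.1}$$

can be observed at any chosen point $x_n\in\mathbb R^d$. Here $M:\mathbb R^d\to\mathbb R^d$ is unknown and the $\varepsilon_n$ are i.i.d. with distribution $F$. To find the root $\theta$ of $M$ when $d=1$, Robbins and Monro (1951) set $x_{n+1}=x_n-a_ny_n$. Transforming the responses leads to the schemes

$$x_{n+1}=x_n-\psi_n(y_n), \tag{1.2}$$

which still retain nothing of the past except the current design point.

For a known smooth density with finite Fisher information, Anbar (1973) and Abdelhamid (1973) showed that the best transformation is the score function. Fabian (1973) obtained the same efficiency for an unknown symmetric density. Ying (1990) used $\psi_n(y)=a_n|y|^{p-1}\operatorname{sgn}y$ for $L_p$ loss. He asked whether procedures of unrestricted complexity can improve on such recursions, and showed that regular estimators cannot in his semiparametric model. He also asked for multivariate analogues.

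For root finding with a positive slope, all these results concern the rate $n^{-1/2}$. When $F$ is not regular, much faster rates are possible. For $M(x)=x-\theta$ the problem is one of location, where a jump of the density gives the rate $n^{-1}$ [cf. Ibragimov and Has'minskii (1981)]. Le Cam (1973) and Birgé (1983) attain the two-point Hellinger rate under dimensionality restrictions. Compton and Valiant (2025) show that it is nearly attainable for known unimodal densities but not for all symmetric ones, and Wang and Gao (2026) attain it for unknown symmetric log-concave densities. Gupta, Lee, Price and Valiant (2022) treat arbitrary $F$ by Gaussian smoothing, with a global bound that is polynomially suboptimal for uniform errors. All these estimators are computed from the whole sample.

The closest recursive result known to us is that of Rangan and Goyal (2001), who obtain the rate $n^{-1}$ in a linear model with bounded noise such as the uniform. Yu, Banerjee and Ritov (2025) study the complementary problem in which $M$ is irregular.

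We shall answer Ying's question, at the level of polynomial rates, for every known $F$ and every dimension, when $M$ satisfies a sector condition. No moments, density or shape are assumed. As in the convolution theorem, the competing procedures have to be restricted, and we ask them to be stable under small perturbations of the responses. In Section 2 we determine the rates that stable procedures can attain and show that (1.2) attains all of them. In Section 3 we remove the restriction under a condition on the Hellinger modulus of $F$. We also exhibit a density for which unrestricted procedures converge faster than every power of $n$, while no recursion improves on the exponent $1/2$.

## 2. Arbitrary errors and stochastic approximations.

Fix a known $\beta\ge1$. Let $\mathcal M$ be the class of Borel functions $M$ such that, for some $|\theta|\le1$ and all $x$,

$$(x-\theta)'M(x)\ge\beta^{-1}|x-\theta|^2, \tag{2.1a}$$

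$$|M(x)|\le\beta|x-\theta|. \tag{2.1b}$$

Let $\mathcal M_0$ be the subclass of functions $M(x)=x-\theta$.

A *procedure* is any adaptive, possibly randomized, rule for choosing $x_1,x_2,\dots$. Its estimate after $n$ observations is $x_{n+1}$. A *recursion* is a procedure of the form (1.2) with $x_1=0$ and nonrandom Borel functions $\psi_i$. Both may depend on $F$, $\beta$, the confidence level and, unless stated otherwise, the sample size.

To define stability, consider the perturbed model

$$y_i=M(x_i)+b_i+\varepsilon_i. \tag{2.2}$$

A procedure using $n$ observations is *$(r,\alpha,\delta)$-accurate* on a class if $P(|x_{n+1}-\theta|>r)\le\alpha$ for every $M$ in the class and all nonrandom $b_i$ with

$$n^{-1}\sum_{i=1}^n|b_i|^2\le\delta^2r^2 .$$

Thus the procedure has to withstand only perturbations that are a fraction $\delta$ of its own accuracy.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a probability measure $\mu$ with mean $m_\mu$, put $V_\mu=\int|m-m_\mu|^2\,d\mu(m)$. Define

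$$h_\delta(t)=\inf\{H^2(F*\mu,F*\nu):\ |m_\mu-m_\nu|=t,\ V_\mu\le\delta^2t^2,\ V_\nu\le\delta^2t^2\}, \tag{2.3}$$

and let $h=h_1$. Our first result bounds the sample size from both sides in terms of $h$, with constants free of $F$.

**THEOREM 1.** *Let $F$ be any distribution on $\mathbb R^d$.*

(a) *If $r\le1/3$ and some procedure using $n$ observations is $(r,1/10,\delta)$-accurate on $\mathcal M_0$, then for every integer $N\ge90/\delta^2$,*

$$n\ge\frac1{3N^2\,h(3r/N)}. \tag{2.4}$$

(b) *There are positive constants $K,C,\eta$, depending only on $d$ and $\beta$, such that for $r,\alpha\in(0,1)$ some recursion using $n$ observations is $(r,\alpha,\eta)$-accurate on $\mathcal M$ whenever*

$$n\ge C\sum_{l=1}^{\lceil\log_2(1/r)\rceil}\frac{\log\{(l+1)/\alpha\}}{h(K2^lr)}. \tag{2.5}$$

Below, $c$ and $C$ denote positive constants that may change from line to line. A *polynomial rate* is a positive nonincreasing function $r$ on $[1,\infty)$ such that, for some $\gamma_1,\gamma_2>0$,

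$$c(w/v)^{\gamma_1}\le r(v)/r(w)\le C(w/v)^{\gamma_2},\qquad 1\le v\le w. \tag{2.6}$$

This allows logarithmic factors. The rate is *stably attained* by a family of procedures if, for every $\alpha>0$, there are $A,\delta>0$ such that for all large $n$ some member using $n$ observations is $(Ar(n),\alpha,\delta)$-accurate.

For $d=1$, fix a symmetric random variable $Z$ of variance one, independent of the errors, whose density satisfies

$$f_Z(z)\asymp(1+|z|)^{-4},\qquad \hat f_Z\text{ has compact support}. \tag{2.7}$$

One may take the convolution of $c(\sin z/z)^4$ with the uniform density on $[-2,2]$ and rescale it. Let $f_t$ be the density of $\varepsilon_1+tZ$, and let $I(t)=\int (f_t')^2/f_t$.

**THEOREM 2.** *Let $F$ be any distribution on $\mathbb R^d$ and let $r$ be a polynomial rate. The following are equivalent.*

(i) *The rate $r$ is stably attained on $\mathcal M_0$ by arbitrary procedures.*

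(ii) *The rate $r$ is stably attained on $\mathcal M$ by recursions.*

(iii) $\liminf_{n\to\infty}\ n\inf_{r(n)\le t\le1}h(t)>0.$

*For $d=1$ they are also equivalent to*

(iv) $\liminf_{n\to\infty}\ n\inf_{r(n)\le t\le1}t^2I(t)>0.$

*Suppose that they hold, and consider model* (1.1). *There is a constant $C$ such that, whenever $1\le L\le n$, some recursion satisfies*

$$\sup_{\mathcal M}P\{|x_{n+1}-\theta|>Cr(n/L)\}\le e^{-L}. \tag{2.8}$$

*Moreover, for each $\alpha>0$ there is a recursion, not depending on a sample size, such that*

$$\inf_{\mathcal M}P\{|x_n-\theta|\le C_\alpha\, r(n/\log\log n)\text{ for all }n\ge16\}\ge1-\alpha. \tag{2.9}$$

**REMARK 1.** Knowledge of $M$ up to a shift, unlimited memory and unlimited computation therefore give a stable procedure no better polynomial rate than (1.2). By Lemma 1 below, $h(t)\ge ct^2$ for $t\le1$. Hence recursions attain $n^{-1/2}$ for every $F$.

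**REMARK 2.** For $d>1$ the transformations come from a minimax argument. For $d=1$ they can be taken to be multiples of the smoothed scores

$$\Psi_t(y)=-\frac1{I(t)}\,E\,\frac{f_t'}{f_t}(y+tZ), \tag{2.10}$$

with $t$ halved from stage to stage. Smoothed scores were used by Masreliez (1975) and Gupta et al. (2022). The kernel (2.7) makes the mean of the score nearly linear over a fixed fraction of the smoothing radius, uniformly in $F$. This lets the radius shrink in proportion to the error.

**REMARK 3.** The results concern rates, and we do not identify the best constants. The recursion in (2.9) depends on $\alpha$, and convergence with probability one is not asserted.

The proofs rest on four lemmas. The first shows that the value of $\delta$ in (2.3) is immaterial. This is the link between the two halves of Theorem 1: stability gives information about small $\delta$, while the construction of a recursion requires large $\delta$.

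**LEMMA 1.** *For all $t,\delta>0$ and integers $N\ge1$,*

$$h_{\delta/\sqrt N}(Nt)\le N^2h_\delta(t). \tag{2.11}$$

*Moreover, $h$ is bounded away from zero on compact subsets of $(0,\infty)$.*

PROOF. Convolution does not increase $H$. Replacing one factor at a time, we get

$$H(F*\mu^{*N},F*\nu^{*N})\le N\,H(F*\mu,F*\nu). \tag{2.12}$$

Means and variances are both multiplied by $N$, which proves (2.11).

Suppose the last assertion fails. Take pairs $\mu_i,\nu_i$ as in (2.3), with $t_i$ in a compact set and $H(F*\mu_i,F*\nu_i)\to0$. Translate them so that $m_{\nu_i}=0$. Their second moments are bounded, so along a subsequence they converge weakly, together with their means, to $\mu,\nu$ with $m_\mu\ne m_\nu$ and $F*\mu=F*\nu$. But $\hat F\ne0$ near the origin. Hence $\hat\mu=\hat\nu$ there and $m_\mu=m_\nu$, a contradiction. □

The next proof adapts the duality of Polyanskiy and Wu (2019) for estimating linear functionals, which builds on Donoho and Liu (1991).

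**LEMMA 2.** *Let $0<\eta<1$, let $K\ge27\sqrt d/\eta$ be an integer and let $t>0$. Put $j=h(Kt)/K^4$ and $w(m)=\max(1,|m|^2/t^2)$. There is a continuous $\psi:\mathbb R^d\to\mathbb R^d$ such that, for all $m$,*

$$|\psi|\le\frac{\sqrt d\,t}{j},\qquad E|\psi(m+\varepsilon_1)|^2\le\frac{d\,t^2w(m)}{j},\qquad |E\psi(m+\varepsilon_1)-m|\le\eta\,t\,w(m). \tag{2.13}$$

PROOF. By (2.11) with $N=K^2$, we have $h_K(t/K)\ge j$. Let $\mathcal P$ be the set of probability measures with $\int|m|^2d\mu\le t^2$. It is convex and weakly compact, and $m_\mu$ is continuous on it. Write $P_\mu=F*\mu$. For a coordinate vector $e$, a bounded continuous real function $g$ and $\mu,\nu,\pi\in\mathcal P$, set

$$G(g;\mu,\nu,\pi)=e'(m_\mu-m_\nu)-\int g\,d(P_\mu-P_\nu)+\frac j{2t}\int g^2\,dP_\pi .$$

We claim that $\inf_gG\le2t/K$ for each triple. If $|m_\mu-m_\nu|\le2t/K$, take $g=0$. Otherwise let $\tau=2t/(K|m_\mu-m_\nu|)<1$ and

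$$\nu_1=(\pi+\nu)/2,\qquad \mu_1=\nu_1+\tau(\mu-\nu)/2 .$$

These measures belong to $\mathcal P$, and their means are $t/K$ apart. Let $p,q$ be the densities of $P_{\mu_1},P_{\nu_1}$ with respect to $P_\mu+P_\nu+P_\pi$. Then

$$T=\int\frac{(p-q)^2}{p+q}\ge H^2(P_{\mu_1},P_{\nu_1})\ge h_K(t/K)\ge j .$$

Take $g=(2t/j)(p-q)/(p+q)$. Since $P_\pi\le P_{\mu_1}+P_{\nu_1}$,

$$G\le2t-\frac{4tT}{\tau j}+\frac{2tT}{j}\le0 .$$

Approximating this $g$ in $L_2(P_\mu+P_\nu+P_\pi)$ by bounded continuous functions proves the claim.

Now $G$ is convex in $g$, and it is affine and continuous on the compact convex set $\mathcal P^3$. By the minimax theorem [Fan (1953)], $\inf_g\max G=\max\inf_gG$. So a single $g$ has $G\le3t/K$ for all triples. Taking $\mu=\nu$ bounds $\int g^2dP_\pi$ by $6t^2/(Kj)$. Dropping the last term of $G$ and using the symmetry in $\mu,\nu$ gives

$$\Big|e'(m_\mu-m_\nu)-\int g\,d(P_\mu-P_\nu)\Big|\le 3t/K .$$

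Apply these two bounds with $\nu$ the unit mass at $0$, and with $\mu=\pi$ giving mass $1/w(m)$ to $m$ and the rest to $0$. For $g_0=g-Eg(\varepsilon_1)$ we obtain

$$Eg_0^2(m+\varepsilon_1)\le\frac{24t^2w(m)}{Kj},\qquad |Eg_0(m+\varepsilon_1)-e'm|\le\frac{3t\,w(m)}K .$$

Truncating $g_0$ at $\pm t/j$ changes this mean by at most $24tw(m)/K$. The $d$ truncated functions are the coordinates of $\psi$. □

Henceforth $\eta=(3000\beta^5)^{-1}$ and $K=\lceil27\sqrt d/\eta\rceil$. We use constant gains in successive stages, a familiar device in stochastic optimization [cf. Hazan and Kale (2014)].

**LEMMA 3.** *Let $\psi$ be as in Lemma 2, let $N\ge12\beta^4$ and put $a=6\beta/N$. In model* (2.2) *with $M\in\mathcal M$, let $x_{i+1}=x_i-a\psi(y_i)$ for $i\le N$. Suppose that $|x_1-\theta|\le t$ and $\sum_1^N|b_i|^2\le N\eta^2t^2$. Then, with probability at least $1-2d\exp\{-cNh(Kt)\}$,*

$$\max_{i\le N}|x_i-\theta|\le2t\quad\text{and}\quad|x_{N+1}-\theta|\le t/2, \tag{2.14}$$

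*where $c$ depends only on $d$ and $\beta$.*

PROOF. Put

$$u_i=x_i-\theta,\qquad W_i=a\sum_{l<i}\{\psi(y_l)-M(x_l)\},\qquad v_i=u_i+W_i,$$

so that $v_{i+1}=v_i-aM(x_i)$. Let $T$ be the first $i\le N$ with $|u_i|>2t$, and $T=N+1$ if there is none. Let $z=t/(16\beta^2)$.

Suppose that $|W_i|\le z$ for all $i\le T$. By (2.1) and $a\le1/(2\beta^3)$, for $i<T$,

$$\begin{aligned}|v_{i+1}|^2&\le|v_i|^2-2a\beta^{-1}|u_i|^2+2a\beta z|u_i|+a^2\beta^2|u_i|^2\\&\le|v_i|^2-a\beta^{-1}|u_i|^2+2a\beta^3z^2\\&\le\{1-a/(2\beta)\}|v_i|^2+3a\beta^3z^2 .\end{aligned}$$

The last step uses $|u_i|^2\ge|v_i|^2/2-z^2$. Hence $|v_i|^2\le e^{-a(i-1)/(2\beta)}t^2+6\beta^4z^2$, and

$$|u_i|\le e^{-a(i-1)/(4\beta)}t+t/4,\qquad i\le T .$$

This forces $T=N+1$. It also gives (2.14), since $e^{-3/2}<1/4$.

It remains to bound $W_i$ for $i\le T$. With $m_l=M(x_l)+b_l$, we have

$$\sum_{l<T}w(m_l)\le N(1+8\beta^2+2\eta^2)\le11\beta^2N .$$

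By (2.13), the predictable part of $W_i$ has norm at most

$$a\sum_{l<T}\{|b_l|+\eta t\,w(m_l)\}\le72\beta^3\eta t\le z/2 .$$

Each coordinate of the stopped martingale part has increments bounded by $B=Ct/(Nj)$ and total conditional variance at most $V=Ct^2/(Nj)$. By Freedman's (1975) inequality, its maximum absolute value exceeds $s$ with probability at most $2\exp\{-s^2/(2V+2Bs)\}$. Take $s=z/(2\sqrt d)$. □

**LEMMA 4.** *Let $d=1$ and $J(t)=t^2I(t)$. With constants depending only on $f_Z$, the function* (2.10) *satisfies*

$$|\Psi_t|\le\frac{Ct}{J(t)},\qquad E\Psi_t^2(m+\varepsilon_1)\le\frac{C(t^2+m^2)}{J(t)},\qquad|E\Psi_t(m+\varepsilon_1)-m|\le\frac{Cm^2}t. \tag{2.15}$$

*Moreover, $h(t)\le J(t)/4$ and $h(c_0t)\ge cJ(t)$ for some $c_0\in(0,1)$.*

PROOF. By scaling take $t=1$, and write $f=f_1$ and $I=I(1)$. The first part of (2.7) gives

$$f(y+s)\le C(1+|s|)^4f(y)\quad\text{for all }y,s. \tag{2.16}$$

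By the second part, $f=\chi*f$ for a fixed Schwartz function $\chi$. Hence $f'=\chi'*f$, and $|f'|\le Cf$ by (2.16). In particular $0<I<\infty$. Also $f''=\chi'*f'$, so the Cauchy–Schwarz inequality and (2.16) yield

$$\int\frac{(f'')^2}f\le C\iint|\chi'(s)|(1+|s|)^4\frac{f'(y-s)^2}{f(y-s)}\,ds\,dy\le CI. \tag{2.17}$$

Let $g=-f'/(If)$. Then $|g|\le C/I$ and $\int g^2f=1/I$. Since $\|\sqrt{f(\cdot-m)}-\sqrt f\|_2\le|m|\sqrt I/2$,

$$\Big\{\int g^2(y)f(y-m)\,dy\Big\}^{1/2}\le C(1+|m|)/\sqrt I. \tag{2.18}$$

The first two bounds in (2.15) follow by Jensen's inequality.

The function $D(m)=E\Psi_1(m+\varepsilon_1)=\int g(y)f(y-m)\,dy$ has $D(0)=0$ and $D'(0)=1$. By (2.17), (2.18) and the Cauchy–Schwarz inequality, both $|D'(m)|$ and $|D''(m)|$ are at most $C(1+|m|)$. Using $D''$ for $|m|\le1$ and $D'$ for $|m|>1$ gives the third bound.

Taking for $\mu,\nu$ the laws of $1+Z$ and $Z$ shows that $h(1)\le I/4$. Conversely, let $\mu,\nu$ be admissible for $h(c_0)$, translated so that $m_\nu=0$. By (2.15) and the Cauchy–Schwarz inequality,

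$$c_0-Cc_0^2\le\Big|\int\Psi_1\,d(F*\mu-F*\nu)\Big|\le C\,H(F*\mu,F*\nu)/\sqrt I .$$

A sufficiently small $c_0$ completes the proof. □

By (2.15), $\Psi_{K't}$ with a large constant $K'$ can replace $\psi$ in Lemma 3, with $K'$ in place of $K$. This justifies Remark 2.

PROOF OF THEOREM 1. (a) Let $\mu,\nu$ be admissible for $h_{1/\sqrt N}(3r)$, with $m_\nu=0$. Consider two experiments with $M(x)=x-\theta$. In the first, $\theta=0$ and the $b_i$ are i.i.d. with law $\nu$. In the second, $\theta=-m_\mu$ and the $b_i+m_\mu$ are i.i.d. with law $\mu$.

In each experiment, Markov's inequality shows that $n^{-1}\sum|b_i|^2>\delta^2r^2$ has probability at most $9/(N\delta^2)\le1/10$. So $|x_{n+1}-\theta|\le r$ with probability at least $4/5$. The two roots are $3r$ apart. Hence the two laws of $x_{n+1}$ are at least $3/5$ apart in total variation.

Apart from independent randomization, $x_{n+1}$ is a function of the differences $y_i-x_i$. These are i.i.d. with law $F*\nu$ or $F*\mu$. Therefore $nH^2(F*\mu,F*\nu)\ge9/25$. Taking the infimum and applying (2.11) gives (2.4).

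(b) Apply Lemma 3 successively with $t=2^lr$ for $l=\lceil\log_2(1/r)\rceil,\dots,1$, using stages of length

$$N_l=\Big\lceil\frac{C_1\log\{(l+1)/\alpha\}}{h(K2^lr)}\Big\rceil+\lceil n2^{-l-1}\rceil .$$

Since $h\le2$, a large $C_1$ ensures that $N_l\ge12\beta^4$ and that the failure probabilities add up to at most $\alpha$. The condition on the $b_i$ holds in each stage because $n\eta^2r^2\le N_l\eta^2(2^lr)^2$. If $C$ in (2.5) is large enough, then $\sum N_l\le n$. Use $\psi_i=0$ for the remaining observations. □

PROOF OF THEOREM 2. Clearly (ii) implies (i).

Assume (i), and let $A,\delta$ correspond to $\alpha=1/10$. For small $s$, let $n(s)$ be the least $n$ with $Ar(n)\le s$. By (2.6), $s\le CAr(n(s))$. So a procedure using $n(s)$ observations is $(s,1/10,\delta/C)$-accurate, and (2.4) gives $h(3s/N)\ge c/n(s)$ for a fixed $N$. If $3s/N\ge r(n)$, then $n(s)\le Cn$ by (2.6). Together with Lemma 1, this proves (iii).

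Assume (iii). By Lemma 1 it extends to

$$h(t)\ge c/v\quad\text{whenever }v\ge1\text{ and }r(v)\le t\le2K. \tag{2.19}$$

By (2.6), $r(v')\le2^lr(v)$ for $v'=\max(1,Cv2^{-l/\gamma_2})$. Thus, with $r=r(v)<1$, the terms of (2.5) satisfy

$$1/h(K2^lr)\le C(1+v2^{-l/\gamma_2}).$$

There are $O(\log 2v)$ terms, so (2.5) holds as soon as $n\ge Cv\log(2/\alpha)$. Solving for $v$ and using (2.6) gives (ii) and (2.8). When $n/L$ is bounded, (2.8) holds trivially with $\psi_i=0$.

The equivalence of (iii) and (iv) follows from Lemmas 1 and 4.

For (2.9), let $v_l$ be the least positive integer with $r(v_l)\le2^{-l}$. Apply Lemma 3 with $t=2^{-l}$ and $N_l=\lceil C_1v_l\log(l+2)\rceil$, for $l=0,1,\dots$. By (2.19), the failure probabilities add up to at most $\alpha$ when $C_1$ is large. By (2.6), $r(v_l)\asymp2^{-l}$, and for $k\le l$ the ratio $v_l/v_k$ lies between $c2^{(l-k)/\gamma_2}$ and $C2^{(l-k)/\gamma_1}$. An index $n\ge16$ in stage $l$ therefore has

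$$n\asymp v_l\log(l+2),\qquad \log n\asymp l+2 .$$

Hence $2^{-l}\le C_\alpha r(n/\log\log n)$, and (2.14) gives (2.9). □

## 3. Efficiencies among all procedures.

We now return to the unperturbed model (1.1) and allow the competing procedures to be unstable. Let $H(s)$ denote the Hellinger distance between $F$ and its translate by $s\in\mathbb R^d$. Define

$$\omega(t)=\sup_{|s|\le t}H(s),\qquad\omega_-(t)=\inf_{|e|=1}\ \sup_{0\le s\le t}H(se),\qquad\rho(v)=\sup\{t:\omega^2(t)\le1/v\}.$$

Thus $\rho$ is the two-point rate. The condition to be used is

$$\omega(t/K_0)\le\tfrac12\,\omega_-(t)\quad\text{for some }K_0>1\text{ and all small }t. \tag{3.1}$$

This is a dimensionality restriction in the spirit of Le Cam (1973). It holds if $H^2(s)\asymp|s|^\kappa\ell(|s|)$ near $0$, with $\kappa>0$ and $\ell$ slowly varying. Examples are:

- laws with finite Fisher information, where $\rho(n)\asymp n^{-1/2}$;
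- the triangular law, where $\rho(n)\asymp(n\log n)^{-1/2}$;
- the uniform law on a convex body, where $\rho(n)\asymp n^{-1}$;
- the gamma law of shape $\kappa<2$, where $\rho(n)\asymp n^{-1/\kappa}$.

Condition (3.1) also holds for every log-concave density on the line. Indeed, marginals of log-concave functions are log-concave [Prékopa (1973)], so $-\log\{1-H^2(s)/2\}$ is convex, even and zero at the origin.

**THEOREM 3.** *Assume* (3.1). *Then $\rho$ is a polynomial rate, and there are recursions satisfying* (2.8) *and* (2.9) *with $r=\rho$. Conversely, there is $c>0$ such that every procedure satisfies*

$$\sup_{\mathcal M_0}P\{|x_{n+1}-\theta|\ge c\rho(n/L)\}\ge\tfrac14e^{-2L},\qquad1\le L\le n, \tag{3.2}$$

*and every procedure continued indefinitely satisfies*

$$\sup_{\mathcal M_0}P\Big\{\limsup_{n\to\infty}\frac{|x_n-\theta|}{\rho(n/\log\log n)}\ge c\Big\}=1. \tag{3.3}$$

The lower bounds use familiar testing arguments. For the iterated logarithm in regular models, see Farrell (1964) and Duchi and Haque (2024).

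**REMARK 4.** Ying's regret $\sum|y_i-\varepsilon_i|^p$ diverges for his procedures when $p\le2$ and converges when $p>2$. If $H^2(s)\asymp|s|^\kappa$, the recursion in (2.9) has finite total regret for every $p>\kappa$, with probability at least $1-\alpha$. For uniform errors this includes $p=2$, where the scheme of Lai and Robbins (1979) has regret of order $\log n$.

PROOF OF THEOREM 3. The function $\omega$ is positive, nondecreasing and subadditive, and it tends to $\sqrt2$ at infinity. By (3.1), $\omega(0+)=0$. So $\omega$ is continuous and $\omega^2(\rho(v))=1/v$. For $s\le t\le\rho(1)$, subadditivity and (3.1) give

$$c(t/s)^\gamma\le\omega(t)/\omega(s)\le2t/s$$

for some $\gamma>0$. Hence $\rho$ satisfies (2.6).

Let $\mu,\nu$ be admissible for $h(t)$, with $m_\mu-m_\nu=te$. By convexity of $H^2$ and the inequality $\omega(s)\le(1+s/s')\omega(s')$, the law $F*\mu^{*N}$ is within Hellinger distance $2\omega(\sqrt Nt)$ of the translate of $F$ by $Nm_\mu$. The same holds for $\nu$. By (2.12),

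$$H(Nte)\le N\,H(F*\mu,F*\nu)+4\omega(\sqrt Nt).$$

Fix an integer $Q\ge K_0^8$. Every $s\in[0,Qt]$ is within $t$ of some $Nt$ with $1\le N\le Q$. Therefore

$$\omega_-(Qt)\le Q\sqrt{h(t)}+5\omega(\sqrt Qt).$$

Four applications of (3.1) give $\omega_-(Qt)\ge16\,\omega(\sqrt Qt)$ for small $t$. It follows that $h(t)\ge\omega^2(t)/Q^2$ for small $t$. Condition (iii) of Theorem 2 thus holds with $r=\rho$, which proves the first assertion.

For the lower bounds, recall that under $\mathcal M_0$ a procedure is a randomized function of the variables $y_i-x_i=\varepsilon_i-\theta$. Take two roots at distance $s$, with $\omega^2(s)\le1$. The inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ shows that the probability of $|x_{n+1}-\theta|\ge s/2$, averaged over the two roots, is at least

$$\tfrac14\{1-\omega^2(s)/2\}^{2n}\ge\tfrac14\exp\{-2n\omega^2(s)\}. \tag{3.4}$$

The choice $s=\min\{\rho(n/L),1\}$ gives (3.2).

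For (3.3), put $n_k=2^{k^2}$ and $s_k=\rho(2n_k/\log k)$, so that $s_{k+1}/s_k\to0$. Fix a unit vector $e$ and a large $k_0$. With independent fair digits $\iota_k\in\{0,1\}$, let

$$\theta_k=e\sum_{l=k_0}^k\iota_ls_l,\qquad\theta=\lim_k\theta_k .$$

Consider an auxiliary experiment in which observations $n_{k-1}<i\le n_k$ use the root $\theta_k$, and the first $n_{k_0}$ use $\theta_{k_0}$. Given the digits, its squared Hellinger distance from the true experiment is at most

$$\sum_{k\ge k_0}n_k\,\omega^2(2s_{k+1})\le2\sum_{k\ge k_0}\frac{n_k\log(k+1)}{n_{k+1}},$$

which tends to $0$ as $k_0\to\infty$.

In the auxiliary experiment, condition on the randomization, the digits before $\iota_k$ and the earlier blocks of observations. By (3.4), the event $|x_{n_k+1}-\theta_k|\ge s_k/2$ has conditional probability at least $1/(4k)$. By the conditional Borel–Cantelli lemma, these events occur infinitely often almost surely. Since $|\theta-\theta_k|=o(s_k)$ and $s_k\asymp\rho(n_k/\log\log n_k)$, (3.3) follows. □

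Without (3.1), unstable procedures can be far better than all recursions. Let $\phi$ be the standard normal density, let $\lambda_k=2^{k!}$, and put

$$f(y)=\phi(y)\Big\{1+\sum_{k\ge2}2^{-k}\sin(\lambda_ky^3)\Big\}. \tag{3.5}$$

This is a continuous density lying between $\phi/2$ and $3\phi/2$.

**THEOREM 4.** *Let $d=1$ and $\beta>1$, and let the errors in* (1.1) *have density* (3.5).

(a) *There are procedures, one for each $n$, such that for every $\gamma>0$,*

$$\sup_{\mathcal M}P(|x_{n+1}-\theta|>n^{-\gamma})\to0 .$$

(b) *For every $\gamma>1/2$,*

$$\liminf_{n\to\infty}\ \sup_{\text{recursions}}\ \inf_{\mathcal M}P(|x_{n+1}-\theta|\le n^{-\gamma})=0 .$$

The oscillations in (3.5) can be located by comparing replicated responses, but they are nearly uncorrelated with any fixed function of one response under a small random shift. A similar principle underlies memory lower bounds in learning theory [cf. Garg, Raz and Tal (2018)]. Those bounds count bits, whereas the state of (1.2) is a real number, so we argue directly.

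PROOF. We use van der Corput's lemma [Stein (1993), Chapter VIII, Section 1]: if $q$ is a real polynomial with $|q^{(l)}|\ge\Lambda$ everywhere, where $l=2$ or $3$, then $|\int e^{iq}\phi|\le C\Lambda^{-1/l}$.

(a) Expanding the products of sines and using the lemma with $l=3$, we get, uniformly in $s$,

$$E\sin\{\lambda_k(\varepsilon_1+s)^3\}=2^{-k-1}R_k(s)+O(\lambda_k^{-1/3}),$$

where

$$R_k(s)=\int\cos[\lambda_k\{(y+s)^3-y^3\}]\,\phi(y)\,dy .$$

Here $R_k(s)\ge1-C\lambda_k|s|$ for $|s|\le1$. The lemma with $l=2$ gives $|R_k(s)|\le C(\lambda_k|s|)^{-1/2}$.

Given $N$ responses at one point $x\in[-1,1]$, estimate $M(x)$ by maximizing $\sum_i\sin\{\lambda_k(y_i-z)^3\}$ over a grid of $z\in[-2\beta,2\beta]$ with mesh $c/\lambda_k$. For large $k$, Hoeffding's inequality shows that the error is at most $C/\lambda_k$, except with probability $C\lambda_k\exp(-cN4^{-k})$.

Let $k$ be the least integer with $k!\ge(\log n)^2$. Bisect $[-1,1]$ a total of $k!$ times, each time using the sign of this estimate at the midpoint with $N=\lfloor n/k!\rfloor$. Both $k!$ and $4^k$ are bounded by powers of $\log n$, so all the estimates are accurate with probability tending to one. On that event, a wrong sign can occur only at a midpoint within $C/\lambda_k$ of $\theta$. Hence every interval produced is within $C/\lambda_k$ of $\theta$. The final error is $O(2^{-(\log n)^2})$.

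(b) Fix a positive integer $a>1/(\gamma-1/2)$, and let $n=\lambda_k^a$ with $k\to\infty$. Let $\bar f$ be the density obtained by stopping the sum in (3.5) at $k$, and let $\bar\varepsilon$ have this density. Its Fisher information satisfies $\bar I\le C\lambda_k^2$. Put $\zeta=n^{-4}$ and let $\xi$ be uniform on $[0,\zeta]$. We first show that, for every Borel $g$ with $0\le g\le1$,

$$E\Big|\int g(\xi+y)f(y)\,dy-\int g(y)\bar f(y)\,dy\Big|\le Cn^{-3}. \tag{3.6}$$

Shifting $\bar f$ by $\xi$ changes the second integral by at most $\zeta\sqrt{\bar I}\le Cn^{-3}$. It remains to bound $E|\int g(\xi+y)(f-\bar f)(y)\,dy|$. The part of $g$ outside $[-n,n]$ contributes only a normal tail probability. The Fourier transform of $f-\bar f$ is bounded by $C\lambda_{k+1}^{-1/3}$. So, by Plancherel's theorem, the rest contributes at most $C\lambda_{k+1}^{-1/3}(n/\zeta)^{1/2}$. Since $\lambda_{k+1}=n^{(k+1)/a}$, (3.6) follows.

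Now fix a recursion. Put $A=\beta/(\beta-1)$ and

$$S=\{|x_{n+1}-\theta|\le n^{-\gamma}\}\cup\{\min_{i\le n}|x_i-\theta|<A\zeta\}.$$

Call the response $x-\theta+\bar\varepsilon$ at $x$ *smooth*. If all responses are smooth, let $p_\theta$ be the joint density of the $n$ differences $y_i-x_i$. For any statistic $U$ and $s>0$,

$$\int_0^1P_\theta(|U-\theta|\le s)\,d\theta\le2s\int\sup_{0\le\theta\le1}p_\theta\le2s\big(1+\sqrt{n\bar I}\big),$$

because $\sup_\theta p_\theta\le p_0+\int_0^1|\partial_\theta p_\theta|\,d\theta$. We can therefore fix $\theta\in[0,1]$ such that, with smooth responses,

$$P(S)\le2(n^{-\gamma}+nA\zeta)\big(1+\sqrt{n\bar I}\big)=o(1). \tag{3.7}$$

Partition the line into intervals of length $\Delta$, called cells. Attach to each cell an independent copy of $\xi$, and let $\xi(x)$ be the copy for the cell containing $x$. Define

$$M(x)=x-\theta+\xi(x)\,1\{|x-\theta|\ge A\zeta\}.$$

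Every realization belongs to $\mathcal M$. Omitting the indicator does not affect the probability of $S$, so we omit it from now on.

For $0\le j\le n$, let $P_j$ be the experiment with smooth responses in the first $j$ distinct cells visited, and responses $x-\theta+\xi(x)+\varepsilon$ elsewhere. Then $P_0$ is the experiment with the random $M$, and $P_n$ is the one in (3.7).

Let $B$ be the event that $0<|x_i-x_l|<\Delta$ for some $i,l\le n$. We claim that

$$\max_jP_j(B)\to0\quad\text{as }\Delta\to0. \tag{3.8}$$

When $|x_i|\le R$, the conditional density of $y_i$ is at most the integrable function $G_R(y)=\frac32\sup_{|m|\le R+2}\phi(y-m)$. By induction on $i$, the design points are thus tight, uniformly in $j$ and $\Delta$. On $\{\max_i|x_i|\le R\}$, the joint density of the responses is at most $\prod_iG_R(y_i)$. As a set of response sequences, $B$ decreases to the empty set as $\Delta\to0$. This proves (3.8).

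We now compare $P_{j-1}$ and $P_j$. They agree until the first entrance into the $j$th cell, say at a point $x$. If there is no such entrance by time $n$, they agree throughout. Modify $P_{j-1}$ by using smooth responses at all points of this cell other than $x$. This changes the probability of $S$ by at most $P_{j-1}(B)$.

Condition on the history up to the entrance and on the variables attached to all other cells. Then $\xi(x)$ is still uniform. Given also $\xi(x)$, the two experiments continue as Markov chains whose transitions differ only at the point $x$. Let $V_i(z)$ be the conditional probability of $S$ under $P_j$, given that $x_i=z$ and that $S$ has not occurred earlier. It does not depend on $\xi(x)$. Put

$$g_i(y)=V_{i+1}\big(x-\psi_i(x-\theta+y)\big).$$

Telescope $V_i(x_i)$ along the modified chain, stopped when $S$ occurs. The increments have conditional mean zero except at visits to $x$. So the two conditional probabilities of $S$ differ by at most

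$$\sum_i\Big|\int g_i(\xi(x)+y)f(y)\,dy-\int g_i(y)\bar f(y)\,dy\Big|,$$

a sum of at most $n$ terms. By (3.6), its expectation is at most $Cn^{-2}$. Summing over $j$,

$$P_0(S)\le P_n(S)+C/n+n\max_jP_j(B).$$

By (3.7) and (3.8), a small $\Delta$ makes the right side $o(1)$, with a bound that does not depend on the recursion. Some realization of $M$ gives $S$ no larger a probability than this average. This proves (b). □

## REFERENCES

ABDELHAMID, S. N. (1973). Transformation of observations in stochastic approximation. *Ann. Statist.* **1** 1158–1174.

ANBAR, D. (1973). On optimal estimation methods using stochastic approximation procedures. *Ann. Statist.* **1** 1175–1184.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

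DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

DUCHI, J. C. and HAQUE, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

FABIAN, V. (1973). Asymptotically efficient stochastic approximation; the RM case. *Ann. Statist.* **1** 486–495.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

FARRELL, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** 36–72.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

GARG, S., RAZ, R. and TAL, A. (2018). Extractor-based time-space lower bounds for learning. In *Proc. 50th ACM Symp. Theory of Computing* 990–1002.

GUPTA, S., LEE, J. C. H., PRICE, E. and VALIANT, P. (2022). Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

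HAZAN, E. and KALE, S. (2014). Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *J. Mach. Learn. Res.* **15** 2489–2512.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

LAI, T. L. and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

MASRELIEZ, C. J. (1975). Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Trans. Automat. Control* **20** 107–110.

POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

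RANGAN, S. and GOYAL, V. K. (2001). Recursive consistent estimation with bounded noise. *IEEE Trans. Inform. Theory* **47** 457–464.

ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

STEIN, E. M. (1993). *Harmonic Analysis.* Princeton Univ. Press.

WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

YING, Z. (1990). Nonlinear stochastic approximation procedures for $L_p$ loss functions. *Ann. Statist.* **18** 1817–1828.

YU, Y., BANERJEE, M. and RITOV, Y. (2025). The root finding problem revisited: Beyond the Robbins–Monro procedure. arXiv:2508.17591.
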